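\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\tail}{tail}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\C}{\bm{C}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\As}{\bm{A}^*}
\newcommand{\Ahat}{\hat{\bm{A}}}
\newcommand{\D}{\mathcal{D}}
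\newcommand{\V}{\mathcal{V}}
\newcommand{\LM}{\mathcal{L}_{\mathrm{Meta}}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Task Complexity of Meta-Learning with Low-Rank Adaptations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meta-learning for \textit{low-rank adaptation} (LoRA) retrains a base model on several tasks so that a low-rank update suffices on the next one. For linear models, Block et al.\ showed that three tasks identify the base when the rank-$k$ adapters are positive semi-definite and in general position. We ask how many tasks are needed when nothing is assumed about the adapters except their rank. The answer does not grow with the width of the model, and it has a threshold at fine-tuning rank $2k$. To fine-tune at rank $k$, $\Theta(k^2\log k)$ tasks are necessary and sufficient, and every minimizer of the LoRA meta-learning objective attains this bound. At rank $2k$, one task suffices. At rank $(2-\gamma)k$, for any fixed $\gamma>0$, every retraining method needs $\exp((\log k)^{1-o(1)})$ tasks. We also remove the low-rank assumption. For an arbitrary task distribution, $O(k^2\log k)$ tasks let LoRA meta-learning nearly match the loss of the best base, outside a small constant fraction of new tasks.
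\end{abstract}

\section{Introduction}

A \textit{foundation model} is often specialized in two stages. It is first \textit{retrained} on a collection of related tasks, and then \textit{fine-tuned} on a new task with a cheap method such as LoRA \cite{Hu22}. Block, Srinivasan, Collins, Mokhtari and Shakkottai \cite{Block24} analyze a retraining objective, LoRA-ML, that fits a shared base together with one adapter per task. In their model the tasks are linear maps $\As+\bm U_t\bm U_t^\top$ with Gaussian $\bm U_t\in\RR^{d\times k}$. They show that standard retraining inflates the rank needed for fine-tuning, whereas for $d\ge 3k$ LoRA-ML recovers $\As$ from three tasks.

Among the questions that motivate that work is how many tasks it takes to learn an adaptable model. The answer ``three'' uses the linear independence of the adapters' column spaces. Related tasks may well modify overlapping directions, and then the base need not be identifiable at all. Moreover, a real task is at best approximately a low-rank update. The general question is therefore statistical: how many tasks from an \textit{unknown distribution} guarantee that the retrained base adapts to the next one? Counting shared parameters suggests about $d^2$, and \cite{Block24} suggests a constant.

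\textbf{Contributions.} We study this question in the linear setting of \cite{Block24}, with the unrestricted adapters that LoRA uses. Suppose every task is within rank $k$ of a common matrix, and let $r$ be the fine-tuning rank.

\begin{itemize}
\item We determine the number of tasks needed at $r=k$. It is $\Theta(k^2\log k)$ for every width $d\ge 2k$. Every minimizer of LoRA-ML achieves the upper bound (Theorem~\ref{th:upper}). The lower bound holds for all retraining methods, and persists up to $r=k+k^{0.49}$ (Theorem~\ref{th:tight}). Thus LoRA-ML is minimax optimal in its use of tasks.

\item We prove a threshold at $r=2k$. One task trivially suffices at that rank. For any fixed $\gamma>0$, every method needs at least $k^{1/(\log\log k)^{14}}$ tasks at rank $(2-\gamma)k$ (Theorem~\ref{th:threshold}). This exceeds every power of $\log k$. With fewer tasks the loss can be arbitrarily large, although a base with zero loss exists.

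\item We prove that LoRA-ML generalizes for an arbitrary task distribution, with no rank, norm or diversity assumption. With $O(k^2\log k)$ tasks, its loss outside a small constant fraction of new tasks is within a factor close to one of the best possible (Theorem~\ref{th:agnostic} and Corollary~\ref{cor:agnostic}).
\end{itemize}

Appendix~\ref{app:proofs} contains all proofs.

\subsection{Related Work}

The closest work is \cite{Block24}, whose model and objective we adopt. The same objective, with asymmetric adapters, was used in \cite{Horwitz24} to recover base weights from fine-tuned models experimentally. Recent analyses of multi-task LoRA exploit structure shared among the adapters \cite{Magakyan26,He26}. We assume no such structure, and we ask for adaptability to a new task instead of parameter recovery.

Bounds on the number of tasks go back to Baxter \cite{Baxter00}, and they scale with the capacity of the shared component. Here that component has $d^2$ parameters. Sharper results for shared linear representations rely on task diversity \cite{Du21}, and distribution-free results for that model appear in \cite{Aliakbarpour24}. We know of no earlier bound for LoRA meta-learning at rank $k$ that is both distribution-free and independent of $d$, and of no earlier lower bound that grows with $k$. Appendix~\ref{app:rw} credits the techniques we borrow.

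\noindent\textbf{Notation.} Matrices are bold, $\sigma_j(\cdot)$ is the $j$th largest singular value, and $[n]=\{1,\dots,n\}$. We write $\A\oplus\B$ for a block-diagonal matrix and $\gr(\M)=\{(v,\M v)\}$ for the graph of $\M$. The compact space of $d$-dimensional subspaces of $\RR^{2d}$ is $\mathrm{Gr}_d$. Logarithms are natural unless marked.

\section{Retraining and Fine-Tuning over Arbitrary Tasks}

\subsection{LoRA-Based Meta-Learning}

A task is a matrix $\M\in\RR^{d\times d}$. Its samples are $\bm y=\M\bm x+\text{noise}$, with isotropic inputs and independent Gaussian noise. Up to a shift and a scaling, the population loss of a linear model $\A$ is $\frac12\|\M-\A\|_F^2$. The loss that remains after fine-tuning at rank $r$ is
\begin{equation}
\ell_r(\A;\M)=\min_{\Q,\bm V\in\RR^{d\times r}}\tfrac12\|\M-\A-\Q\bm V^\top\|_F^2=\tfrac12\sum_{j>r}\sigma_j(\M-\A)^2 .
\end{equation}
It vanishes exactly when $\rank(\M-\A)\le r$.

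The retraining tasks $\M_1,\dots,\M_T$ and the test task $\M_{T+1}$ are independent draws from a distribution $\D$. As in \cite{Block24}, retraining has access to population losses, which amounts to knowing $\M_1,\dots,\M_T$. LoRA-ML minimizes
\begin{equation}
\LM(\A)=\frac1T\sum_{t=1}^T\ell_k(\A;\M_t).
\end{equation}
The benchmark is $\OPT=\inf_{\A}\EE\,\ell_k(\A;\M_{T+1})$.

\subsection{Task Complexity}

Call $\D$ \textit{$k$-adaptable} if some $\As$ satisfies $\rank(\M-\As)\le k$ almost surely. A \textit{retraining method} is any measurable, possibly randomized map from $(\M_1,\dots,\M_T)$ to a matrix $\Ahat$. Its running time is unrestricted. The \textit{task complexity} $T^*(d,k,r,\epsilon)$ is the least $T\ge1$ for which some method guarantees
\begin{equation}
\PP\big[\rank(\M_{T+1}-\Ahat)>r\big]\le\epsilon\qquad\text{for every $k$-adaptable }\D .
\end{equation}
The probability is over all $T+1$ tasks and the method's randomness.

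This rank governs the cost of fine-tuning. When it is at most $r$, rank-$r$ LoRA on $n$ test samples with noise variance $\sigma^2$ has in-sample squared prediction error $O(\sigma^2rd/n)$ with high probability (\cite{Bunea11}; see \cite[Lemma~1]{Block24}).

\section{Main Results}

The following theorem collects our bounds on the task complexity.

\begin{theorem}\label{th:main}
Fix $\alpha\in(0,1/2)$ and $\gamma\in(0,1)$. For all sufficiently large $k$, all $d\ge2k$ and all $\epsilon\in[1/k,1/4]$:
\begin{enumerate}[(a)]
\item if $k\le r\le k+k^\alpha$, then $T^*(d,k,r,\epsilon)=\Theta_\alpha(\epsilon^{-1}k^2\log k)$;
\item if $k\le r\le(2-\gamma)k$, then $T^*(d,k,r,\epsilon)\ge \epsilon^{-1}k^{1/(\log\log k)^{14}}$;
\item if $r\ge2k$, then $T^*(d,k,r,\epsilon)=1$.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorems~\ref{th:tight} and~\ref{th:upper}, part (b) from Theorem~\ref{th:threshold}, and part (c) from the next observation.

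\begin{proposition}\label{prop:one}
For every $\D$, the choice $\Ahat=\M_1$ satisfies $\EE\,\ell_{2k}(\Ahat;\M_{T+1})\le2\,\OPT$.
\end{proposition}

\subsection{Negative Results for Every Retraining Method}

One task gives rank $2k$, and three generic tasks give rank $k$. It is natural to expect that a bounded number of tasks always gives rank $1.99k$. This is false.

\begin{theorem}\label{th:threshold}
Fix $\gamma\in(0,1)$ and let $k$ be sufficiently large. Let $d\ge2k$, $k\le r\le(2-\gamma)k$, $\epsilon\in(0,1/4]$ and $\Lambda>0$. For every retraining method that uses $T\le\epsilon^{-1}k^{1/(\log\log k)^{14}}$ tasks, there is a $k$-adaptable distribution with
\[
\PP\big[\ell_r(\Ahat;\M_{T+1})\ge\Lambda\big]>\epsilon .
\]
\end{theorem}

The proof constructs a family of tasks in which any $n$ members have a common rank-$k$ base, for a large $n$, while each fixed base is useless for almost every member. The tasks come from operators on a space of polynomials. For any $n$ of these operators, a dimension count gives a polynomial whose multiples form an almost invariant subspace of half the dimension. This subspace yields the common base. To rule out a fixed base, we degenerate it to a monotone set of monomials and apply a correlation inequality.

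Near rank $k$ the requirement is much larger.

\begin{theorem}\label{th:tight}
For each $\alpha\in(0,1/2)$ there is $c_\alpha>0$ such that, for all sufficiently large $k$, all $d\ge2k$, $k\le r\le k+k^\alpha$ and $\epsilon\in(0,1/4]$,
\[
T^*(d,k,r,\epsilon)\ge c_\alpha\,\epsilon^{-1}k^2\log k .
\]
\end{theorem}

Here the base stores $\Omega(k^2)$ symbols of $\Omega(\log k)$ bits each, and a task reveals at most one bit. Theorem~\ref{th:tight} concerns exact fit only and gives no lower bound on the size of the loss. Without the logarithm, the loss can again be made arbitrarily large.

\begin{proposition}\label{prop:square}
Let $d>k\ge1$, $\epsilon\in(0,1/4]$ and $\Lambda>0$. For every retraining method that uses $T\le k^2/(8\epsilon)$ tasks, there is a $k$-adaptable distribution with $\PP[\ell_k(\Ahat;\M_{T+1})\ge\Lambda]>\epsilon$.
\end{proposition}

\subsection{Results for LoRA Meta-Learning}

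\subsubsection{Exactly Adaptable Tasks}

LoRA-ML matches Theorem~\ref{th:tight}, whichever of its minimizers is returned.

\begin{theorem}\label{th:upper}
Let $\D$ be $k$-adaptable and $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer $\Ahat$ of $\LM$ satisfies
\[
\PP_{\M\sim\D}\big[\rank(\M-\Ahat)>k\big]\le\frac2T\Big((k+1)^2\log_2\big(16e(k+1)T\big)+\log_2\frac2\delta\Big).
\]
In particular, $T^*(d,k,k,\epsilon)=O(\epsilon^{-1}k^2\log(k/\epsilon))$ for all $d$ and all $\epsilon\le1/4$.
\end{theorem}

The fine-tuning rate $O(\sigma^2kd/n)$ of \cite{Block24} therefore holds on most new tasks without symmetry, general position or identifiability.

\subsubsection{Arbitrary Tasks}

We now drop adaptability. The retraining losses control the distribution of the test loss up to a relative error, for all bases at once.

\begin{theorem}\label{th:agnostic}
There is an absolute constant $C$ with the following property. Let $\D$ be any distribution on $\RR^{d\times d}$, let $\epsilon,\delta\in(0,1/2)$, and let
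\[
T\ge C\epsilon^{-6}\big(k+\log\tfrac1\epsilon\big)^2\log\tfrac k\epsilon+C\epsilon^{-2}\log\tfrac1\delta .
\]
Then on an event $\mathcal E$ of probability at least $1-\delta$, all $\A\in\RR^{d\times d}$ and $\tau\ge0$ satisfy
\begin{equation}\label{eq:dominate}
\PP_{\M\sim\D}\big[\ell_k(\A;\M)>(1+\epsilon)\tau\big]\le\frac1T\,\#\{t\in[T]:\ell_k(\A;\M_t)>\tau\}+\epsilon .
\end{equation}
\end{theorem}

Let $\mathcal L^\epsilon(\A)=\int_0^\infty(\PP_{\M\sim\D}[\ell_k(\A;\M)>\tau]-\epsilon)_+\,d\tau$. This is the expected test loss when the worst $\epsilon$ fraction of tasks is not charged.

\begin{corollary}\label{cor:agnostic}
In the setting of Theorem~\ref{th:agnostic}, if $\Ahat$ minimizes $\LM$ to within an additive error $\omega\ge0$, then $\EE[\mathcal L^\epsilon(\Ahat)\,\mathbf 1_{\mathcal E}]\le(1+\epsilon)(\OPT+\omega)$.
\end{corollary}

Some tasks must be excluded. By Proposition~\ref{prop:square}, for any $T$ the untrimmed expected loss can be positive while $\OPT=0$. Standard retraining has no guarantee of this kind even after trimming \cite[Proposition~1]{Block24}.

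\noindent\textbf{Summary.} The number of tasks that LoRA-ML needs is set by the adapter rank and not by the width. At rank $k$, no method improves on it by more than a constant factor. For a fixed $\rho\ge1$, a number of tasks independent of $k$ suffices at rank $\lfloor\rho k\rfloor$ if and only if $\rho\ge2$.

\section{Conclusion}

We determined the distribution-free task complexity of LoRA meta-learning near rank $k$, located a threshold at rank $2k$, and extended the guarantee for LoRA-ML to arbitrary tasks.

Several questions remain. For $r=\rho k$ with $1<\rho<2$, we know only that the task complexity at constant $\epsilon$ lies between $\exp((\log k)^{1-o(1)})$ and $O(k^2\log k)$. That lower bound is asymptotic, and it does not compare the loss with the norms of the tasks. Our upper bounds are statistical and do not supply an efficient minimizer. Finally, as in \cite{Block24}, the theory treats linear models with unlimited data on each retraining task.

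\appendix
\section*{Appendix}

\section{Related Work on the Proof Techniques}\label{app:rw}

Theorem~\ref{th:upper} uses generic rank compression, which G\"o\"os, Harms, Imbach and Sokolov \cite[Lemma~3.3]{GHIS} used to bound sign-rank independently of dimension. Theorem~\ref{th:agnostic} combines the sketches of \cite{CEMMP} with the random-projection approach to generalization \cite{AV}. Theorem~\ref{th:tight} uses the graphs of Alon, Moitra and Sudakov \cite{AMS} and a standard code with disjoint recovery sets, of the kind studied in \cite{FVY}.

Theorem~\ref{th:threshold} uses two classical devices: an auxiliary polynomial found by counting dimensions, as in Diophantine approximation, and degeneration to Borel-fixed monomial subspaces \cite[Chapter~15]{Eisenbud}. The idea that many coarse gradings can be almost preserved at once has a combinatorial counterpart in the Ruzsa--Szemer\'edi graphs of \cite{FLN}.

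\section{Proofs}\label{app:proofs}

We use the following known results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:sign} \textit{Sign patterns} (Warren; see \cite{GJ}). Any $J$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables take at most $(8e\Delta J)^v$ sign patterns in $\{-,0,+\}^J$.
\item\label{f:vc} \textit{Consistent hypotheses} \cite{BEHW}. Suppose a class of sets induces at most $H$ patterns on any $2T$ points, and $\epsilon T\ge8$. The probability that some set of measure below $1-\epsilon$ contains all of $T$ independent samples is at most $2H\,2^{-\epsilon T/2}$.
\item\label{f:sketch} \textit{Sketching} (\cite{CEMMP}; \cite[Corollary~7]{MM}). Let $\tail(\B)=\frac12\sum_{j>k}\sigma_j(\B)^2$. Let $\bm S$ have $s\ge C_0(k+\log(1/\delta))/\epsilon^2$ rows and independent $\mathcal N(0,1/s)$ entries. For each fixed $\B$, $|\tail(\bm S\B)-\tail(\B)|\le\epsilon\tail(\B)$ with probability at least $1-\delta$.
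\item\label{f:dkw} \textit{DKW inequality} \cite{Massart}. The order statistics of $c$ independent uniform points of $(0,1]$ satisfy $\PP[\max_j|U_j-j/c|>x]\le2e^{-2cx^2}$.
\item\label{f:fkg} \textit{FKG inequality} \cite{FKG}. Under the uniform measure on a finite distributive lattice, an up-set and a down-set are nonpositively correlated.
\item\label{f:borel} \textit{Borel's fixed point theorem} \cite[Theorem~10.4]{Borel}. A connected solvable linear algebraic group acting algebraically on a nonempty complex projective variety has a fixed point.
\item\label{f:ams} \textit{Induced matchings} \cite[Theorem~2.6]{AMS}. For fixed $\zeta>0$ and large $N$, some graph on $N$ vertices has $(\frac12-o(1))N^2$ edges, partitioned into $O(N^{1+\zeta})$ induced matchings. The cited result covers a geometric progression of values of $N$, and deleting vertices gives the others.
\end{enumerate}

Each lower bound needs to be proved in only one dimension. For a larger dimension, pad the tasks with zeros and restrict $\Ahat$ to the original block. Passing to a submatrix does not increase any singular value.

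\subsection{Proof of Proposition~\ref{prop:one}}

Fix $\A$ with finite expected loss. Write $\M_t=\A+\bm R_t+\bm E_t$, where $\bm R_t$ is a best rank-$k$ approximation of $\M_t-\A$, chosen by a fixed measurable rule. Then $\ell_{2k}(\M_1;\M_{T+1})\le\frac12\|\bm E_{T+1}-\bm E_1\|_F^2$. The two residuals are independent and identically distributed, so the expectation is at most $\EE\|\bm E_1\|_F^2=2\,\EE\,\ell_k(\A;\M_1)$. Take the infimum over $\A$. \qed

\subsection{Proof of Proposition~\ref{prop:square}}

We begin with a reduction that we also use for Theorem~\ref{th:threshold}. It rests on the identity
\[
\rank(\M-\A)=d-\dim\big(\gr(\M)\cap\gr(\A)\big).
\]

\begin{lemma}\label{lm:reduce}
Let $k\le r<d$ and $n\ge2$. Let $\Gamma_1,\dots,\Gamma_n$ be independent random elements of $\mathrm{Gr}_d$ such that
\begin{enumerate}[(i)]
\item almost surely, some $W\in\mathrm{Gr}_d$ has $\dim(W\cap\Gamma_i)\ge d-k$ for all $i$;
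\item for each fixed $W\in\mathrm{Gr}_d$ and each $i$, almost surely $\dim(W\cap\Gamma_i)<d-r$.
\end{enumerate}
Let $\epsilon\in(0,1/4]$ and $\Lambda>0$. For every method that uses $T\le(n-1)/(8\epsilon)$ tasks, some $k$-adaptable distribution on $\RR^{d\times d}$ has $\PP[\ell_r(\Ahat;\M_{T+1})\ge\Lambda]>\epsilon$.
\end{lemma}

\begin{proof}
A uniformly random rotation of $\RR^{2d}$ almost surely maps any given element of $\mathrm{Gr}_d$ to a graph. By Fubini's theorem we can apply one fixed rotation so that, almost surely, each $\Gamma_i=\gr(\B_i)$ is a graph and (i) holds with $W$ a graph. Property (ii) is unaffected. The $\B_i$ are then within rank $k$ of a common matrix.

Let $\bP_W$ be the orthogonal projection onto $W$, and put $\rho(W,\Gamma)=\sigma_{r+1}((\I-\bP_W)\bP_\Gamma)$. This function is continuous, and it is positive exactly when $\dim(W\cap\Gamma)<d-r$. For $W=\gr(\A)$ we have $(\I-\bP_W)(v,\B v)=(\I-\bP_W)(0,(\B-\A)v)$. Since $(v,\B v)\mapsto v$ is a contraction,
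\begin{equation}\label{eq:rho}
\rho(\gr(\A),\gr(\B))\le\sigma_{r+1}(\B-\A).
\end{equation}
The functions $W\mapsto\PP[\rho(W,\Gamma_i)\le\tau]$ are upper semicontinuous, and by (ii) they decrease to $0$ as $\tau\downarrow0$. By Dini's theorem on $\mathrm{Gr}_d$, there is $\tau>0$ for which all of them are at most $1/3$ everywhere.

Put $\lambda=\sqrt{2\Lambda}/\tau$. Let $\D$ give mass $1-4\epsilon$ to $\lambda\B_1$, and mass $4\epsilon/(n-1)$ to each other $\lambda\B_i$. This random distribution is almost surely $k$-adaptable. With probability at least $4\epsilon(1-4\epsilon T/(n-1))\ge2\epsilon$, the test index $i$ is at least $2$ and was not drawn in retraining. Given such indices, $\Gamma_i$ is independent of $\Ahat$. Applying \eqref{eq:rho} to $\Ahat/\lambda$ shows that $\ell_r(\Ahat;\lambda\B_i)\ge\Lambda$ with conditional probability at least $2/3$. The failure probability averaged over $\D$ is thus at least $4\epsilon/3$, and some realization of $\D$ proves the lemma.
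\end{proof}

To prove the proposition, take $d=k+1$, $r=k$ and $n=d^2$. For $a,b\in[d]$, take a permutation matrix with a $1$ in position $(a,b)$, and obtain $\B^0_{ab}$ by setting that entry to $0$. The map $\A\mapsto(\det(\B^0_{ab}-\A))_{a,b}$ vanishes at $\A=\bm0$, where its Jacobian is diagonal with entries $\pm1$. By the implicit function theorem, the $d^2$ equations $\det(\B_{ab}-\A)=0$ have a common solution whenever each $\B_{ab}$ lies in a sufficiently small ball around $\B^0_{ab}$.

Draw the $\B_{ab}$ independently and uniformly from these balls. Their graphs satisfy (i). They also satisfy (ii), because the subspaces that meet a fixed $W$ nontrivially form a null subset of $\mathrm{Gr}_d$. Lemma~\ref{lm:reduce} applies, with $n-1\ge k^2$. \qed

\subsection{Proof of Theorem~\ref{th:threshold}}

We construct subspaces that satisfy the hypotheses of Lemma~\ref{lm:reduce}. Let $m$ be large, let $m^5\le N\le m^6$, and put $L=\log m$. All asymptotics are as $m\to\infty$, uniformly in $N$.

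\paragraph{Monomials.} Let $\V_\nu$ be the space of forms of degree $\nu$ in $z_0,\dots,z_m$. Put $\V=\V_N$ and $d=\dim\V=\binom{N+m}m$. The group $G=GL_{m+1}$ acts on these spaces by linear substitution. For a monomial $z^a$ of degree $\nu$, define
\[
p_j(a)=a_0+\dots+a_{j-1}+j,\qquad u_j(a)=\frac{p_j(a)}{\nu+m},\qquad j\in[m].
\]
This identifies monomials with $m$-element subsets $p_1<\dots<p_m$ of $[\nu+m]$. Comparing the $p_j$ coordinatewise makes them a distributive lattice, and ``up-set'' refers to this order. Let $w\in G$ be the substitution $z_j\mapsto z_{m-j}$. It replaces $p_j$ by $\nu+m+1-p_{m+1-j}$, so it reverses the order.

Let $U=(U_1,\dots,U_m)$ be the order statistics of $m$ independent uniform points of $(0,1]$. We use the following coupling.
\begin{equation}\label{eq:couple}
\parbox{0.85\textwidth}{The integers $\lceil(\nu+m)U_j\rceil$ are distinct with probability at least $1-m^2/\nu$. Given that they are, they are the $p_j$ of a uniformly random monomial of degree $\nu$.}
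\end{equation}

\paragraph{Cells.} Put $\bar u=\min(u,1-u)$ and $u_*=4/(mL^2)$. Partition $(0,1]$ into $K=O(L^5)$ left-open intervals, called \textit{bins}, whose endpoints are multiples of $1/(N+m)$. We require the two outer bins to have length in $[u_*,2u_*]$, and every other bin $I$ to satisfy
\begin{equation}\label{eq:bins}
|I|\le L^{-4}\inf_{u\in I}\bar u .
\end{equation}
Geometrically spaced endpoints achieve this. A \textit{cell} consists of all monomials of degree $N$ whose points $u_1,\dots,u_m$ have a given histogram over the bins.

The cells are fine enough to approximate every up-set.

\begin{lemma}\label{lm:cells}
There is $\xi=o(1)$ such that, for every up-set $E$ of monomials of degree $N$, some union of cells $F$ has $|E\triangle F|\le\xi d$.
\end{lemma}

\begin{proof}
Let $U'$ be a copy of $U$ that is conditionally independent of $U$ given their common histogram. We show that a small upward shift of $U'$ dominates $U$.

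\textit{The two copies are close.} We claim that, with probability $1-o(1)$, the outer bins are empty and
\begin{equation}\label{eq:close}
|U_j-U_j'|\le4\sqrt{|I|L/m}\qquad\text{whenever $U_j$, and hence $U'_j$, lies in bin $I$.}
\end{equation}
The outer bins contain a point with probability at most $4mu_*=o(1)$. If $m|I|\le16L$, then \eqref{eq:close} follows from $|U_j-U_j'|\le|I|$. Otherwise the Chernoff bound shows that $I$ contains $c\ge m|I|/2$ points, except with probability $m^{-2}$. Given the histogram, these points are distributed as an independent uniform sample from $I$. Applying \ref{f:dkw} to both copies gives $|U_j-U_j'|\le2|I|\sqrt{L/c}$ throughout $I$, except with probability $4m^{-2}$. A union bound over the $K$ bins proves the claim.

\textit{The shift.} Let $\Delta(u)=\min\{\bar u/2,\;L^{-1}\sqrt{\bar u/m}\}$. The second term attains the minimum when $\bar u\ge u_*$, and $\Delta$ is $\frac12$-Lipschitz. So $u\mapsto u-\Delta(u)$ is an increasing bijection of $[0,1]$. Let $H$ be its inverse. Then $H(u)-u=\Delta(H(u))\ge\Delta(u)-\frac12(H(u)-u)$, which gives
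\[
H(u)\ge u+\tfrac23\Delta(u).
\]
On the event of the claim, \eqref{eq:bins} and \eqref{eq:close} give $|U_j-U_j'|\le4L^{-1/2}\Delta(U_j')$. Hence $H(U')\ge U$ coordinatewise with probability $1-o(1)$.

The image of a uniform point under $H$ has density $1-\Delta'$. Its $\chi^2$-divergence from the uniform law is
\[
\int_0^1\Delta'(u)^2\,du=\frac{u_*}2+2\int_{u_*}^{1/2}\frac{du}{4mL^2u}=O\Big(\frac1{mL}\Big).
\]
Since $1+\chi^2$ is multiplicative over products, the laws of $H(U')$ and $U'$ are at total variation distance $o(1)$.

\textit{Conclusion.} Let $\tilde E$ be the set of $u\in(0,1]^m$ for which some $a\in E$ has $\lceil(N+m)u_j\rceil\ge p_j(a)$ for all $j$. This set is increasing and $H(U')\ge U'$, so
\begin{align*}
\PP[U\in\tilde E,\ U'\notin\tilde E]&\le\PP[H(U')\in\tilde E,\ U'\notin\tilde E]+o(1)\\
&=\PP[H(U')\in\tilde E]-\PP[U'\in\tilde E]+o(1)=o(1),
\end{align*}
uniformly in $E$. The left side equals $\EE[\pi(1-\pi)]$, where $\pi$ is the conditional probability of $\{U\in\tilde E\}$ given the histogram. Thus the events $\{U\in\tilde E\}$ and $\{\pi\ge1/2\}$ differ with probability $\EE\min(\pi,1-\pi)\le2\,\EE[\pi(1-\pi)]=o(1)$.

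Let $F$ be the union of the cells whose histograms have $\pi\ge1/2$. The rounding in \eqref{eq:couple}, with $\nu=N$, preserves histograms. When it produces a monomial, that monomial lies in $E$ exactly when $U\in\tilde E$. The lemma follows.
\end{proof}

\paragraph{The operators.} A \textit{cell operator} is a linear map $\bPsi:\V\to\V$ that is diagonal in the monomial basis and constant on each cell. Cell operators form a vector space. For a fixed integer $\kappa$, let
\[
\mathcal M_\kappa=\Big\{\sum_{i=1}^\kappa g_i\bPsi_ig_i^{-1}:\ g_i\in G,\ \bPsi_i\text{ a cell operator}\Big\}.
\]
The next two lemmas give hypothesis (ii) of Lemma~\ref{lm:reduce}. In both, all spaces and operators are taken over $\CC$.

\begin{lemma}\label{lm:step}
For any subspaces $Y,Z\subseteq\V$, some $\bm\Pi\in\mathcal M_1$ induces a map $Y\to\V/Z$ of rank at least
\[
\frac{\dim Y\cdot(d-\dim Z)}d-2\xi d .
\]
\end{lemma}

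\begin{proof}
Fix the two dimensions and suppose that the statement fails. The failing pairs $(Y,Z)$ form a nonempty Zariski-closed subset of a product of Grassmannians. This subset is $G$-invariant, because $\mathcal M_1$ is closed under conjugation. By \ref{f:borel}, some failing pair is fixed by the triangular subgroup that maps each $z_j$ into the span of $z_0,\dots,z_j$.

Diagonal matrices act on distinct monomials by distinct characters, so $Y$ and $Z$ are spanned by sets $E_Y$ and $E_Z$ of monomials. Both spaces are also invariant under $z_{j-1}\partial/\partial z_j$. Up to a nonzero scalar, this operator raises $p_j$ by one and fixes the other coordinates, whenever the result is still a monomial. These moves generate the order. Hence $E_Y$ and $E_Z$ are up-sets.

Apply Lemma~\ref{lm:cells} to $E_Y$, and let $\bPsi$ be the coordinate projection onto the span of the resulting set $F$. Consider the following two conditions on $g\in G$:
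\[
\dim(Y\cap g\ker\bPsi)\le\xi d,\qquad\dim(Z\cap g\im\bPsi)\le\frac{\dim Y\dim Z}d+\xi d .
\]
Both are Zariski-open. The first holds at the identity. The second holds at $g=w$, since $wE_Y$ is a down-set and \ref{f:fkg} gives $|E_Z\cap wE_Y|\le|E_Y||E_Z|/d$. As $G$ is irreducible, some $g$ satisfies both.

For $\bm\Pi=g\bPsi g^{-1}$, the space $\bm\Pi Y$ has dimension at least $\dim Y-\xi d$ and lies in $g\im\bPsi$. Its image in $\V/Z$ therefore has at least the claimed dimension, a contradiction.
\end{proof}

\begin{lemma}\label{lm:sound}
Fix $\beta\in(0,1)$, let $\kappa=\lceil2/\beta^2\rceil$, and let $m$ be sufficiently large. For every $d$-dimensional subspace $W\subseteq\V\oplus\V$, some $\M\in\mathcal M_\kappa$ has $\dim(W\cap\gr(\M))\le\beta d$.
\end{lemma}

\begin{proof}
The failing subspaces $W$ form a Zariski-closed subset of a Grassmannian. Since $\mathcal M_\kappa$ is closed under scalar multiplication, this subset is invariant under $(v,v')\mapsto(v,\lambda v')$ for $\lambda\in\CC^\times$. By \ref{f:borel}, it suffices to treat the fixed points. These have the form $W=Y\oplus Z$ with $\dim Y+\dim Z=d$. For them, $W\cap\gr(\M)$ is isomorphic to the kernel of the induced map $\M:Y\to\V/Z$, which is a map between spaces of equal dimension.

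Start from $\M=\bm0$ and add one summand at a time. Suppose the current kernel $Y'$ has dimension above $\beta d$. The cokernel is $\V/Z'$ with $Z'=Z+\M Y$, and it has the same dimension. Lemma~\ref{lm:step} gives $\bm\Pi\in\mathcal M_1$ whose induced map $Y'\to\V/Z'$ has rank at least $(\beta^2-2\xi)d\ge\beta^2d/2$.

In suitable bases, $\M:Y\to\V/Z$ has the form $\I\oplus\bm0$, and the lower right block $\bm\Pi_{22}$ of $\bm\Pi$ represents $Y'\to\V/Z'$. The corresponding Schur complement of $\M+\theta\bm\Pi$ is $\theta\bm\Pi_{22}+O(\theta^2)$. For small $\theta\ne0$, adding $\theta\bm\Pi$ therefore lowers the dimension of the kernel by at least $\beta^2d/2$. The process stops within $\kappa$ steps, and unused summands are set to zero.
\end{proof}

The last lemma gives hypothesis (i). It uses the fact that the cells are also coarse. We now work over $\RR$ and put $\eta=L^{-6}$.

\begin{lemma}\label{lm:complete}
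Fix $\kappa$ and let $n\le e^{m\eta^2}/(5\kappa)$. For any $\M_1,\dots,\M_n\in\mathcal M_\kappa$ with real parameters, there is a real subspace $X\subseteq\V$ of dimension $(\frac12+o(1))d$ such that each $\{x\in X:\M_ix\in X\}$ has codimension $o(d)$ in $X$. The error terms do not depend on the $\M_i$.
\end{lemma}

\begin{proof}
Call a monomial $z^a$ \textit{balanced} if $|u_j(a)-j/m|\le\eta$ for all $j$. In any degree $\nu\ge m^3$, \eqref{eq:couple} and \ref{f:dkw} bound the fraction of unbalanced monomials by $4e^{-2m(\eta-1/\nu)^2}\le4e^{-m\eta^2}$.

Let $D=\lfloor(N\log2)/m\rfloor\ge m^3$. At most $n\kappa$ group elements $g$ occur in the expressions for the $\M_i$. For each of them, require of $f\in\V_D$ that $g^{-1}f$ contain only balanced monomials. In total this imposes at most $4n\kappa e^{-m\eta^2}\dim\V_D<\dim\V_D$ homogeneous linear conditions. Choose a real solution $f\ne0$ and put
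\[
X=f\cdot\V_{N-D},\qquad\text{so that}\qquad\frac{\dim X}d=\prod_{j=1}^m\Big(1-\frac D{N+j}\Big)=\frac12+o(1).
\]

Let $z^a$ and $z^b$ be balanced, of degrees $N-D$ and $D$. Since $p_j(a+b)=p_j(a)+p_j(b)-j$,
\begin{equation}\label{eq:move}
|u_j(a+b)-u_j(a)|=\frac{\big|D(u_j(b)-u_j(a))+mu_j(b)-j\big|}{N+m}\le\frac{(2D+m)\eta}{N}\le\frac{3\eta}m .
\end{equation}
Call $z^a$ \textit{safe} if it is balanced and no $u_j(a)$ is within $3\eta/m$ of a bin endpoint. A uniformly random $m$-subset of $[N-D+m]$ contains a given element with probability $m/(N-D+m)$. So the expected number of points $u_j(a)$ within $3\eta/m$ of a given endpoint is at most $6\eta+m/(N-D+m)\le7\eta$. The fraction of unsafe monomials of degree $N-D$ is thus at most $7(K+1)\eta+4e^{-m\eta^2}=o(1)$.

Fix one of the elements $g$ and a safe $z^a$. By \eqref{eq:move}, all monomials of $(g^{-1}f)z^a$ lie in one cell. This polynomial is therefore an eigenvector of every cell operator $\bPsi$, and $f\cdot g(z^a)\in X$ is an eigenvector of $g\bPsi g^{-1}$. As $z^a$ ranges over the safe monomials, these vectors are linearly independent and span a subspace of codimension $o(d)$ in $X$. Intersecting the $\kappa$ such subspaces that belong to $\M_i$ proves the lemma.
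\end{proof}

\paragraph{Choice of parameters.} Given $k$, let $m$ be the largest integer with $\binom{m^5+m}m\le(2-\gamma/2)k$. Let $N$ be the largest integer with $d=\binom{N+m}m\le(2-\gamma/2)k$. For large $m$ we have $\binom{(m+1)^5+m+1}{m+1}\le\binom{m^6+m}m$, so $m^5\le N\le m^6$. Increasing $N$ by one multiplies $d$ by $1+o(1)$, so $d=(2-\gamma/2-o(1))k$.

Put $\beta=\gamma/5$, $\kappa=\lceil2/\beta^2\rceil$ and $n=\lfloor e^{m\eta^2}/(5\kappa)\rfloor$. Draw $n$ independent members of $\mathcal M_\kappa$, taking all entries of the group elements and all cell values to be independent real standard Gaussians. Let $\Gamma_1,\dots,\Gamma_n$ be their graphs.

For (i), take $X$ from Lemma~\ref{lm:complete}. The space $X\oplus X$ has dimension $d+o(d)$ and meets every $\Gamma_i$ in dimension at least $d/2-o(d)$. Adding or removing $o(d)$ dimensions gives $W\in\mathrm{Gr}_d$ with the same property. Since $k-d/2\ge\gamma k/4$, we get $\dim(W\cap\Gamma_i)\ge d-k$.

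For (ii), fix $W\in\mathrm{Gr}_d$. The inequality $\dim(W\cap\Gamma_i)\le\beta d$ says that at least one of certain minors is nonzero, and these minors are rational functions of the parameters. By Lemma~\ref{lm:sound}, applied to the complexification of $W$, one of them is not identically zero. It is then nonzero for almost all real parameters. Moreover $\beta d\le2\gamma k/5<d-r$.

Finally, $\log k=\Theta(m\log m)$, so $\log n=\Theta(m/L^{12})=\Theta(\log k/(\log\log k)^{13})$. For large $k$ this gives $(n-1)/8\ge k^{1/(\log\log k)^{14}}$. Lemma~\ref{lm:reduce} proves the theorem in this dimension $d\le 2k$, and padding gives the larger dimensions. \qed

\begin{remark}
Almost every member of $\mathcal M_\kappa$ moves a given subspace of half the dimension almost entirely off itself. Yet any $n=\exp((\log d)^{1-o(1)})$ members share an almost invariant subspace of about that dimension. This contrasts with spectral expansion, which survives sampling logarithmically many generators \cite{AR}. See \cite{LQWWZ} for other separations between the two kinds of expansion.
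\end{remark}

\subsection{Proof of Theorem~\ref{th:tight}}

Put $\zeta=(1-2\alpha)/4$ and
\[
q=\lfloor k^\zeta\rfloor,\qquad h=\lceil k^\alpha\rceil+2,\qquad s=qh,\qquad N=\Big\lfloor\frac{k+s+h}2\Big\rfloor,\qquad d=2N-s .
\]
For large $k$ we have $s<N\le k$, $d-h\le k$ and $r<d\le2k$.

\paragraph{A code.} We construct a linear map $x\mapsto\A_x$ from $\RR^n$ to $\RR^{N\times N}$, with $n\ge k^2/17$. We also construct rank-$s$ matrices $\bP_i\in\RR^{s\times N}$ and $\Q_i\in\RR^{N\times s}$ such that
\begin{equation}\label{eq:window}
\bP_i\A_x\Q_i=x_i\I_s\qquad\text{for all }x\in\RR^n,\ i\in[n].
\end{equation}
Choose a prime $p\in[s,2s]$. Cut the matchings of \ref{f:ams} into pieces of $2p^2$ edges. The leftover edges number $O(p^2N^{1+\zeta})=o(N^2)$, because $2\alpha+3\zeta<1$. Assign $p^2$ coordinates of $x$ to each piece, indexed by the plane $\mathbb F_p^2$. This gives $n=(\frac14-o(1))N^2\ge k^2/17$. On the edges of a piece, store its $p^2$ coordinates and their sums along the $p^2$ non-vertical lines. Let $\A_x$ be the resulting weighted adjacency matrix, with all other entries zero.

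A piece with edges $\{a_j,b_j\}$ is an induced matching. So the submatrix of $\A_x$ with rows $(a_j)$ and columns $(b_j)$ is diagonal, and it carries the stored values. Fix a coordinate $i$ of the piece and choose $s$ non-vertical lines through it. Each line expresses $x_i$ as its stored sum minus its other $p-1$ coordinates. These $s$ expressions use disjoint sets of edges. For the $\nu$th expression, let row $\nu$ of $\bP_i$ carry its signs in the corresponding positions $a_j$, and let column $\nu$ of $\Q_i$ carry ones in the corresponding positions $b_j$. This proves \eqref{eq:window}.

\paragraph{The tasks.} Draw $x$ uniformly from $[2q]^n$ and put $\As=\A_x\oplus\bm0_{N-s}$. Extend $\bP_i$ to an invertible $N\times N$ matrix whose last $s$ rows are $\bP_i$, and let $\bar{\bP}_i$ be its direct sum with $\I_{N-s}$. Define $\bar{\Q}_i$ likewise using columns. In blocks of sizes $N-s$, $s$, $N-s$, the matrix $\bar{\bP}_i\As\bar{\Q}_i$ has middle block $x_i\I_s$, and its last block row and column are zero.

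With probability $1-4\epsilon$, a task is $\M=\bm0$. Otherwise, draw a uniform index $i\in[n]$ and a uniform $q$-subset $S\subset[2q]$ that contains $x_i$. Also draw a standard Gaussian scalar $z$ and a standard Gaussian $s\times s$ matrix $\bm G$. Let $\bm D_S$ be diagonal, with each element of $S$ repeated $h$ times in increasing order, and set
\[
\B=\bm G\bm D_S\bm G^{-1},\qquad
\M=\bar{\bP}_i^{-1}\begin{bmatrix}\bm0&\bm0&z\I\\\bm0&\B&\bm0\\z\I&\bm0&\bm0\end{bmatrix}\bar{\Q}_i^{-1}.
\]
Deleting the first block row and column of $\bar{\bP}_i(\M-\As)\bar{\Q}_i$ leaves $(\B-x_i\I)\oplus\bm0$, which has rank $s-h$. Thus $\rank(\M-\As)\le2(N-s)+s-h\le k$. Also $\rank\As\le N\le k$. The distribution is therefore $k$-adaptable for every $x$.

\paragraph{A base amounts to one guess per symbol.} Fix $\Ahat$ and $i$, and let $\C$ be the middle block of $\bar{\bP}_i\Ahat\bar{\Q}_i$. Let $\lambda$ be the eigenvalue of $\C$ with algebraic multiplicity above $s/2$, or put $\lambda=0$ if there is none. We claim that if $\lambda\notin S$, then $\rank(\M-\Ahat)=d$ almost surely over $\bm G$ and $z$.

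Triangularize $\C$ over $\CC$. We can match its diagonal entries with those of $\bm D_S$ so that matched entries differ. To check Hall's condition, note that a set of entries of $\C$ is compatible with all entries of $\bm D_S$ unless they all equal one element of $S$. In that case the set has size at most $s/2$, and it has $s-h\ge s/2$ compatible entries. Hence some complex conjugate $\bm G\bm D_S\bm G^{-1}$ differs from $\C$ by an invertible matrix. The polynomial $\bm G\mapsto\det(\bm G\bm D_S-\C\bm G)$ is therefore nonzero, and $\det(\B-\C)\ne0$ almost surely. Finally, the coefficient of $z^{2(N-s)}$ in $\det(\bar{\bP}_i(\M-\Ahat)\bar{\Q}_i)$ is $\pm\det(\B-\C)$. This proves the claim.

\paragraph{The guess is usually wrong.} Suppose $T\le n\log_2q/(80\epsilon)$. We may reveal $(i,S,\bm G,z)$ to the method for each retraining task. Condition on the test task being nonzero, with index $i$ and set $S$. Let $c$ be the number of retraining tasks with index $i$. Then $\EE c=4\epsilon T/n\le\frac1{20}\log_2q$, so $2^c\le\sqrt q$ with probability at least $9/10$.

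Exactly half of all $q$-subsets of $[2q]$ contain a given symbol. So, given the indices and any value of $x_i$, the $c$ observed sets have likelihood at most $2^c$ times their likelihood under the uniform law. The remaining data are independent of $x_i$. Any guess thus equals $x_i$ with conditional probability at most $2^c/(2q)$, and
\[
\PP[\lambda=x_i]\le\tfrac1{10}+q^{-1/2}.
\]
A wrong guess lies in the test set $S$ with probability below $1/2$. Removing the conditioning and using $d>r$,
\[
\PP[\rank(\M_{T+1}-\Ahat)>r]\ge4\epsilon\big(\tfrac12-\tfrac1{10}-q^{-1/2}\big)>\epsilon .
\]
This holds on average over $x$, and hence for some $x$. Since $n\log_2q=\Omega_\alpha(k^2\log k)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

Since $\LM(\As)=0$, every minimizer $\Ahat$ has all retraining tasks in its ball $\{\M:\rank(\M-\Ahat)\le k\}$. We bound the number of patterns that such balls induce on $2T$ fixed matrices $\M_t$.

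There are finitely many patterns, so choose one center $\A$ for each. For generic $\bm S_1,\bm S_2\in\RR^{(k+1)\times d}$, all of the finitely many pairs $(\M_t,\A)$ satisfy
\[
\rank(\M_t-\A)\le k\iff\det\big(\bm S_1\M_t\bm S_2^\top-\bm S_1\A\bm S_2^\top\big)=0 .
\]
Each pattern is thus a zero pattern of $2T$ polynomials of degree $k+1$ in the $(k+1)^2$ entries of $\bm S_1\A\bm S_2^\top$. By \ref{f:sign}, there are at most $(16e(k+1)T)^{(k+1)^2}$ patterns. Apply \ref{f:vc} with $\epsilon$ equal to the bound in the theorem, which satisfies $\epsilon T\ge8$.

For the bound on $T^*$, take $\delta=\epsilon/2$ and choose $T$ so that the right side of the theorem is at most $\epsilon/2$. \qed

\subsection{Proof of Theorem~\ref{th:agnostic} and Corollary~\ref{cor:agnostic}}

\paragraph{Sketching.} Apply \ref{f:sketch} on both sides, with $s=\Theta(\epsilon^{-2}(k+\log\frac1\epsilon))$. We obtain a random linear map $\B\mapsto\tilde\B=\bm S_1\B\bm S_2^\top\in\RR^{s\times s}$ such that, for each fixed $\B$,
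\begin{equation}\label{eq:sk}
|\tail(\tilde\B)-\tail(\B)|\le\tfrac\epsilon8\tail(\B)
\end{equation}
with probability at least $1-\epsilon/16$.

\paragraph{A test of low degree.} For $\C\in\RR^{s\times s}$ and $\tau>0$, put $h=\epsilon\tau/(8s)$ and
\[
\phi(\C,\tau)=\mathbf 1\Big\{\sum_{j>k}h\Big\lfloor\frac{\sigma_j(\C)^2}{2h}\Big\rfloor>\big(1+\tfrac\epsilon8\big)\tau\Big\}.
\]
Rounding loses at most $\epsilon\tau/8$, and $(1+\epsilon)(1-\frac\epsilon8)\ge1+\frac\epsilon4$. So whenever \eqref{eq:sk} holds,
\begin{equation}\label{eq:sandwich}
\mathbf 1\{\tail(\B)>(1+\epsilon)\tau\}\le\phi(\tilde\B,\tau)\le\mathbf 1\{\tail(\B)>\tau\}.
\end{equation}
The value $\phi(\C,\tau)$ is determined by the numbers of negative eigenvalues of the matrices $\frac12\C^\top\C-ih\I$, for integers $1\le i\le10s/\epsilon$. Descartes' rule of signs is exact for real-rooted polynomials. These numbers are therefore determined by the signs of the coefficients of the characteristic polynomials. The coefficients form at most $10s^2/\epsilon$ polynomials in $(\C,\tau)$, of degree at most $2s$. By \ref{f:sign}, as $(\tilde\A,\tau)$ varies, the functions $\phi(\,\cdot-\tilde\A,\tau)$ induce at most
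\[
H=(320\,e\,s^3T/\epsilon)^{s^2+1}
\]
patterns on any $2T$ matrices.

\paragraph{Symmetrization.} It suffices to prove \eqref{eq:dominate} for $\tau>0$, since both sides are right-continuous in $\tau$. Suppose it fails, and choose a witness $(\A,\tau)$ that depends only on the retraining tasks. Independently, draw further tasks $\M'_1,\dots,\M'_T$ and the sketch.

By Chebyshev's inequality and $T\ge4/\epsilon^2$, with probability at least $3/4$,
\[
\#\{t:\ell_k(\A;\M'_t)>(1+\epsilon)\tau\}-\#\{t:\ell_k(\A;\M_t)>\tau\}>\epsilon T/2 .
\]
By Markov's inequality, with probability at least $1/2$, \eqref{eq:sk} fails for at most $\epsilon T/4$ of the $2T$ matrices $\M_t-\A$ and $\M'_t-\A$. By \eqref{eq:sandwich}, with probability at least $1/4$ we then have
\begin{equation}\label{eq:ghost}
\sum_{t=1}^T\big[\phi(\tilde\M'_t-\tilde\A,\tau)-\phi(\tilde\M_t-\tilde\A,\tau)\big]>\epsilon T/4 .
\end{equation}

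We now bound the unconditional probability that \eqref{eq:ghost} holds for some $(\tilde\A,\tau)$. Fix the sketch and the $2T$ tasks, and swap each pair $(\M_t,\M'_t)$ independently with probability $1/2$. The swaps preserve the joint law. For each of the at most $H$ patterns, Hoeffding's inequality bounds the probability of \eqref{eq:ghost} by $e^{-\epsilon^2T/32}$. Hence \eqref{eq:dominate} fails with probability at most $4He^{-\epsilon^2T/32}$. This is at most $\delta$ under the stated bound on $T$, which proves the theorem.

\paragraph{The corollary.} Subtract $\epsilon$ from both sides of \eqref{eq:dominate}, take positive parts and integrate over $\tau$. On $\mathcal E$, this gives $\mathcal L^\epsilon(\A)\le(1+\epsilon)\LM(\A)$ for all $\A$. Finally, $\EE\,\LM(\Ahat)\le\inf_{\A}\EE\,\LM(\A)+\omega=\OPT+\omega$. \qed

\end{document}
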